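# A Sharp Comparison of Two Barrier Functions for Path-Following in Linear Programming with Two-Sided Bounds on the Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund and Todd analyzed two barrier functions for linear programs with $p$ bounded variables: the logarithmic barrier, and a barrier of Nesterov that uses only the nearer bound of each variable. The two Hessians agree within a factor of two, and the two complexity bounds are identical. We determine how different the barriers can be on a single problem. Our measure is the least number of line segments needed to reduce the barrier parameter by a factor $\exp(T)$ while staying in a fixed primal-dual neighborhood of the central trajectory. For $T\ge7$ and large $p$, the largest possible ratio of the two counts is
$$\Theta(\min\{\sqrt{pT},\,p\}),$$
whichever barrier is placed in the numerator. In the examples, one trajectory is a straight line. The upper bound also shows that, for a standard-form problem with $n$ variables, a segment in a fixed wide neighborhood can be replaced by $O(n)$ segments in a fixed narrow one. This order is optimal when the wide neighborhood is wide enough, and it improves the factor $O(n^{1.5}\log n)$ given by work of Allamigeon, Dadush, Loho, Natura, and Végh. Our upper bounds count segments; we do not give an algorithm for finding them.

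**Key words:** linear programming, barrier functions, central trajectory, lower bounds, straight-line complexity.

**Running Header:** Comparing Two Barrier Functions

## 1 Introduction

This paper asks how much can be gained or lost through the choice of a barrier function for the linear program
$$(P)\qquad \min_x\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad \ell\le x\le u,$$
in which some bounds may be infinite. For a variable with two finite bounds, Freund and Todd [6] consider both the usual term
$$-\ln(x_j-\ell_j)-\ln(u_j-x_j)\tag{1.1}$$
and the following term, adapted from Nesterov [7]:
$$-\ln m_j+m_j/\nu_j,\qquad m_j:=\min\{x_j-\ell_j,\,u_j-x_j\},\quad \nu_j:=(u_j-\ell_j)/2.\tag{1.2}$$
With either choice, their path-following algorithm reduces the barrier parameter by a factor $\exp(T)$ in $O(\sqrt p\,T)$ iterations. Here $p$ counts the variables that have a finite bound.

Nothing in that analysis favors one choice. The functions (1.1) and (1.2) differ by a bounded amount, and their second derivatives differ by a factor of at most two. One might therefore expect a problem that is easy for one barrier to be easy for the other.

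We show that this is false, and we find the exact order of the discrepancy. For $T\ge7$ and large $p$, there are problems on which one trajectory is a straight line, while every polygonal curve that stays near the other needs $\Omega(\min\{\sqrt{pT},p\})$ segments. Either barrier can be the good one. For fixed $T$, a change of barrier can thus remove the entire factor $\sqrt p$ on a problem where no choice of search directions or step sizes could reduce its order. Conversely, when segments are counted in the primal-dual neighborhood of [6], a change of barrier never gains more than a factor $O(\min\{\sqrt{pT},p\})$.

Counting segments is an established way to bound iterations from below; see Allamigeon et al. [1]. Earlier lower bounds for the logarithmic barrier include those of Todd and Ye [10] and of Deza et al. [5]. From the latter we borrow the use of repeated constraints to push a trajectory toward the boundary. Allamigeon et al. [3] and Zong et al. [14] show that the trajectories of all self-concordant barriers are alike on a coarse scale.

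The closest work is that of Allamigeon, Dadush, Loho, Natura, and Végh [2]. For a standard-form problem with $n$ variables, their algorithm follows the narrow neighborhood of the logarithmic trajectory. It uses $O(n^{1.5}\log n)$ iterations per segment of any polygonal curve in a wide neighborhood. This is the best previous comparison of the two segment counts that we know. We reduce the factor to $O(n)$, and we prove the corresponding statement for (1.2). Their bound is attained by an algorithm, whereas ours is a statement about the trajectory.

Several ideas in our upper bound have earlier sources. That a segment in a wide neighborhood splits the slacks into two classes is the polarization principle of [2]. That the coupling between such classes limits the curved parts of a trajectory is a theme of [2] and of Vavasis and Ye [11]. Estimates of iteration counts by integrals along the trajectory go back to Sonnevend et al. [9] and Zhao and Stoer [13], and Nesterov and Nemirovski [8] bound the length of a trajectory through the integral of its squared speed. We apply the last device to the deviation from a polarized motion, and then control the long stretches on which that deviation is small.

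Section 2 defines the segment count and states the main theorem. Section 3 constructs the examples, and Section 4 proves the upper bound. Section 5 discusses what remains open. One coordinatewise calculation is left to the Appendix.

**Notation.** We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. For a vector $v$, the vectors $v^2$, $v^+$ and $v^-$ are its componentwise square, positive part and negative part, and $V$ is the corresponding diagonal matrix. We use $1/\infty=0$ and $0\cdot\infty=0$. Results of [6] are numbered as in its working-paper version.

## 2 Barrier functions, neighborhoods, and segment counts

### 2.1 Problems, assumptions and barriers

We keep the assumptions of [6]. Thus $\ell<u$, the matrix $A$ has full row rank, the set
$$F^0(P):=\{x:Ax=b,\ \ell<x<u\}$$
is nonempty, and the optimal set is nonempty and bounded. Let $p\ge1$ be the number of variables with a finite bound, and let $r$ be the number of finite bounds, so that $p\le r\le2p$. The slacks of these bounds are $\sigma_1(x),\dots,\sigma_r(x)$.

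Up to additive constants, the two barriers are
$$\bar\Psi(x):=-\sum_{i=1}^r\ln\sigma_i(x),\qquad \tilde\Psi(x):=\sum_{j\text{ bounded}}(-\ln m_j+m_j/\nu_j).$$
They treat a variable with one finite bound in the same way. We let $\Psi$ stand for either barrier. It is twice continuously differentiable, with diagonal Hessian $\Theta^2$, where $\theta_j$ is
$$\bar\theta_j=\big((x_j-\ell_j)^{-2}+(u_j-x_j)^{-2}\big)^{1/2}\qquad\text{or}\qquad\tilde\theta_j=1/m_j .$$
Put $\|d\|_x:=\|\Theta d\|$ and, for $s$ vanishing on the free variables, $\|s\|_x^*:=\|\Theta^{-1}s\|$.

For each $\mu>0$, the function $c^Tx+\mu\Psi(x)$ has a unique minimizer $x(\mu)$ on $F^0(P)$. With $s(\mu):=-\mu\nabla\Psi(x(\mu))$, the vector $c-s(\mu)$ lies in the range of $A^T$ [6, Theorem 2.3]. The Hessian is positive definite on the null space of $A$ [6, Proposition 2.1], so $x(\mu)$ is continuously differentiable.

### 2.2 Neighborhoods and segment counts

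For $0\le\beta<1$, let $\mathcal N_\beta(\Psi)$ consist of the triples $(x,s,\mu)$ such that $x\in F^0(P)$, $\mu>0$, $c-s$ lies in the range of $A^T$, $s$ vanishes on the free variables, and
$$\|s/\mu+\nabla\Psi(x)\|_x^*\le\beta .$$
As in [6], we then call $x$ *$\beta$-close to $x(\mu)$*.

We need two properties of such triples. The Cauchy–Schwarz inequality gives
$$|c^Td/\mu+\nabla\Psi(x)^Td|\le\|d\|_x\qquad\text{whenever }Ad=0.\tag{2.1}$$
By [6, Theorem 2.4], $s$ is dual feasible and the duality gap satisfies
$$(x-\ell)^Ts^++(u-x)^Ts^-\le\mu(p+\beta\sqrt p)\le2p\mu.\tag{2.2}$$

**Definition 2.1** *For $\mu_0>\mu_1>0$, let $\operatorname{seg}_\beta(\Psi;\mu_0,\mu_1)$ be the least number of segments in a polygonal curve that lies in $\mathcal N_\beta(\Psi)$ and joins a triple with $\mu=\mu_0$ to a triple with $\mu=\mu_1$. We write $T:=\ln(\mu_0/\mu_1)$.*

**Remark 2.1** *Each iteration of the algorithm in [6, Theorem 3.3] traces three segments in $\mathcal N_{1/2}(\Psi)$. Hence $\operatorname{seg}_{1/2}(\Psi;\mu_0,\mu_1)=O(1+\sqrt p\,T)$.*

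**Proof:** The iteration changes $x$, then $\mu$, then $s$, and the proofs of Theorems 3.1–3.3 in [6] place each resulting triple in the neighborhood. At a fraction $\lambda$ of the Newton step, Theorem 2.6 and (2.38) of [6] bound the norm of the residual $s/\mu+\nabla\Psi(x)$ by $\lambda^2/4+(1-\lambda)/(2-\lambda)\le1/2$. During the other two moves that norm is convex in $1/\mu$ and in $s$, respectively. □

Our main result is the following.

**Theorem 2.1** *Let $\Psi_1,\Psi_2$ be the two barriers, in either order, and let $0<\beta<1$. There are absolute constants $c_0>0$ and $p_0$, and a constant $C_\beta$ depending only on $\beta$, such that:*

*(i) For each $p\ge p_0$ and $T\ge7$, there are a problem with $p$ bounded variables and parameters $\mu_0,\mu_1$ with $\ln(\mu_0/\mu_1)=T$ for which*
$$\operatorname{seg}_\beta(\Psi_1;\mu_0,\mu_1)=1,\qquad \operatorname{seg}_\beta(\Psi_2;\mu_0,\mu_1)\ge c_0\min\{\sqrt{pT},p\}.$$

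*(ii) For every problem and all $\mu_0,\mu_1$ with $T\ge1$,*
$$\operatorname{seg}_\beta(\Psi_2;\mu_0,\mu_1)\le C_\beta\min\{\sqrt{pT},p\}\ \operatorname{seg}_\beta(\Psi_1;\mu_0,\mu_1).$$

Part (i) is proved in Section 3 and part (ii) in Section 4.

## 3 Problems with One Straight Trajectory

The examples have variables $y_j$ restricted by $|y_j|\le\min\{1,t/a_j\}$, where $t$ is the objective. A further group of variables exerts no force on $y$ at $y=0$ under $\Psi_1$, so the first trajectory stays there. Under $\Psi_2$, the same group presses each $y_j$ against its upper limit, which has a corner at $t=a_j$.

### 3.1 A pair of variables that separates the barriers

On $[-1,1]$ the two barriers are, up to constants, $\bar\psi(\xi)=-\ln(1-\xi^2)$ and $\tilde\psi(\xi)=-|\xi|-\ln(1-|\xi|)$. We have
$$\bar\psi'(\tfrac12)=\tfrac43,\qquad\bar\psi'(\tfrac13)=\tfrac34,\qquad\tilde\psi'(\tfrac12)=1,\qquad\tilde\psi'(\tfrac13)=\tfrac12 .$$
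Let $\psi_i$ correspond to $\Psi_i$. Set $(f_1,f_2):=(-9,16)$ if $\Psi_1=\bar\Psi$, and $(f_1,f_2):=(6,-12)$ if $\Psi_1=\tilde\Psi$. Let $\eta:=10^{-4}$ and $g:=\eta/2$, and define
$$G_i(h):=\psi_i(\tfrac12+\eta f_1h)+\psi_i(\tfrac13+\eta f_2h),\qquad |h|\le1 .$$

**Lemma 3.1** *We have $G_1'(0)=0$. For $|h|\le1$, we have $G_2'(h)\le-g$ and $G_2''(h)\le1$.*

**Proof:** Substitution gives $G_1'(0)=0$ and $G_2'(0)=-\eta$ in both cases. The arguments of $\psi_2$ lie in $[0,0.6]$, where $\psi_2''\le8$. Since $f_1^2+f_2^2\le337$, it follows that $0\le G_2''\le2696\eta^2\le\eta/2$. This gives both remaining claims. □

We also record that both barriers satisfy
$$\psi'(\xi)+\sqrt{\psi''(\xi)}\le\frac2{1-\xi},\qquad-1<\xi<1.\tag{3.1}$$
For $\bar\psi$, use $\sqrt{\bar\psi''(\xi)}\le(1-\xi)^{-1}+(1+\xi)^{-1}$. For $\tilde\psi$, the left side equals $(1+\xi)/(1-|\xi|)$.

### 3.2 The construction

Given $p$ and $T\ge7$, let
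$$M:=\lfloor p/6\rfloor,\qquad K:=\left\lfloor\min\left\{\sqrt{\frac{gMT}{96}},\ \frac{gM}{32}\right\}\right\rfloor,\qquad M':=p-3K-2M .$$
Choose $p_0$ so that $p\ge p_0$ implies $\sqrt M\ge2/g$. Then $1\le K\le M\le M'$ and $p\le7M$. Put
$$\gamma:=\frac{16K}{gM}\le\frac12,\qquad\alpha:=\frac{1-\gamma}{1+\gamma},\qquad a_j:=\frac{\alpha^{j-1}}{1+\gamma}\quad(j=1,\dots,K).$$

The problem is to minimize $t$. Its variables are:

a) $M'$ nonnegative variables, all constrained to equal the first of them, $t$;

b) variables $y_1,\dots,y_K$ with bounds $[-1,1]$;

c) for each $j$, two nonnegative variables constrained to equal $t/a_j-y_j$ and $t/a_j+y_j$; and

d) $M$ pairs of variables with bounds $[-1,1]$, each pair constrained to equal $(\frac12+\eta f_1h,\ \frac13+\eta f_2h)$, where $h:=(y_1+\dots+y_K)/K$.

There are $p$ variables, all bounded, and the data are rational. Each variable other than $t$ and $y$ is defined by its own equation. Hence $A$ has full row rank, and $(t,y)$ are coordinates on the feasible region. The point $(1,0)$ is strictly feasible, and $(0,0)$ is the only optimal solution.

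Let $\mu_0:=2/M$ and $\mu_1:=\mu_0\exp(-T)$. The next theorem implies Theorem 2.1(i). It is stronger, because only the primal variables are required to move along segments.

**Theorem 3.1** *For this problem:*

*(i) The trajectory $(x(\mu),s(\mu))$ of $\Psi_1$ is an affine function of $\mu>0$.*

*(ii) Let $\beta<1$, and let $x(\cdot)$ be the trajectory of $\Psi_2$. Suppose that every point of a polygonal curve in $F^0(P)$ is $\beta$-close to some $x(\mu)$, and that its ends are $\beta$-close to $x(\mu_0)$ and $x(\mu_1)$. Then the curve has more than $K$ segments.*

**Proof:** In the coordinates $(t,y)$, the barrier $\Psi_i$ is
$$-M'\ln t+\sum_{j=1}^K\Big[\psi_i(y_j)-\ln(t/a_j-y_j)-\ln(t/a_j+y_j)\Big]+MG_i(h).$$
For $i=1$, its derivatives in $y$ vanish at $y=0$. The trajectory is therefore $y=0$, $t=(M'+2K)\mu$. Each one-sided variable is proportional to $\mu$, and its component of $s(\mu)$ is constant. Each two-sided variable is constant, and its component of $s(\mu)$ is proportional to $\mu$. This proves (i).

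For (ii), consider a point that is $\beta$-close to $x(\mu)$. We apply (2.1) to coordinate directions, bounding $\|d\|_x$ by the sum of the norms of its parts.

First let $d$ increase $t$ at unit rate with $y$ fixed. Each variable in (c) contributes the same amount to $-\nabla\Psi_2^Td$ as to our bound on $\|d\|_x$. Hence $1/\mu\ge(M'-\sqrt{M'})/t\ge M/(2t)$. The optimal value is zero, so (2.2) gives $t\le2p\mu$. Thus
$$M\mu/2\le t\le14M\mu.\tag{3.2}$$

Next let $d$ increase $y_j$ at unit rate, so that $c^Td=0$. By Lemma 3.1,
$$-\nabla\Psi_2^Td\ge\frac{gM}K-\psi_2'(y_j)-\frac1{t/a_j-y_j}+\frac1{t/a_j+y_j}$$
and
$$\|d\|_x\le\frac{\sqrt M}K+\sqrt{\psi_2''(y_j)}+\frac1{t/a_j-y_j}+\frac1{t/a_j+y_j}.$$
Combining these with (2.1), (3.1) and $\sqrt M\le gM/2$, we obtain
$$\frac{gM}{2K}\le\frac2{1-y_j}+\frac2{t/a_j-y_j}.$$
In particular,
$$t=a_j\quad\Longrightarrow\quad y_j\ge1-\gamma/2.\tag{3.3}$$

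Suppose that one segment of the curve contains a point with $t=(1+\gamma)a_j$ and a point with $t=(1-\gamma)a_j$. Strict feasibility gives $y_j<1$ at the first and $y_j<1-\gamma$ at the second. Their midpoint then violates (3.3). So no segment spans the interval
$$I_j:=\big((1-\gamma)a_j,\,(1+\gamma)a_j\big)=(\alpha^j,\alpha^{j-1}).$$

By (3.2), the curve starts with $t\ge1$ and ends with $t\le28\exp(-T)\le\exp(-T/2)$. Since $\gamma\le1/2$,
$$\alpha^K\ge\exp(-3\gamma K)=\exp\big(-48K^2/(gM)\big)\ge\exp(-T/2).$$
The curve therefore crosses all of the disjoint intervals $I_1,\dots,I_K$, and it has a vertex in each. □

All the coefficients $1/a_j$ lie between $1$ and $\exp(T/2)$. For fixed $T$, the separation of order $\sqrt p$ therefore needs no widely separated scales among them.

## 4 An Upper Bound for All Problems

### 4.1 Wide neighborhoods

We compare the two barriers through a neighborhood that depends on neither. Call $z\in R^r$ a *multiplier* if $z>0$ and $c-\sum_iz_i\nabla\sigma_i$ lies in the range of $A^T$. If $\sigma,\hat\sigma$ are the slack vectors of two feasible points and $z,\hat z$ are multipliers, then
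$$(\sigma-\hat\sigma)^T(z-\hat z)=0.\tag{4.1}$$
For $\Gamma\ge6$, let $\mathcal W_\Gamma$ consist of the triples $(x,z,\mu)$ with $x\in F^0(P)$, $z$ a multiplier, $\mu>0$, and
$$\sigma_i(x)z_i\ge\mu/\Gamma\ \text{ for all }i,\qquad\sigma(x)^Tz\le\Gamma r\mu .$$

**Theorem 4.1** *Suppose that a polygonal curve with $k$ segments in $\mathcal W_\Gamma$ joins $\mu=\mu_0$ to $\mu=\mu_1$. Then, for either barrier and any $0<\beta<1$,*
$$\operatorname{seg}_\beta(\Psi;\mu_0,\mu_1)\le k+\frac C\beta\min\Big\{\sqrt{krT\ln\Gamma},\ kr\ln\Gamma\Big\},$$
*where $C$ is an absolute constant. The bound is met by a curve whose vertices lie on the trajectory of $\Psi$.*

Theorem 2.1(ii) follows from this, the inequality $r\le2p$, and the next lemma.

**Lemma 4.1** *Let $\Gamma\ge\max\{6,1/(1-\beta)\}$. For each segment in $\mathcal N_\beta(\Psi)$, there is a segment in $\mathcal W_\Gamma$ with the same components $x$ and $\mu$. In particular, each pair $(x(\mu),\mu)$ extends to a triple in $\mathcal W_6$.*

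**Proof:** Given $(x,s,\mu)\in\mathcal N_\beta(\Psi)$, assign $s_j^++2\mu/\nu_j$ to a finite lower bound on $x_j$, and $s_j^-+2\mu/\nu_j$ to a finite upper bound. Call the resulting vector $z(s,\mu)$. Since $s$ is dual feasible, $\sum_iz_i\nabla\sigma_i=s$. By (2.2), $\sigma^Tz\le6p\mu$.

Consider a lower bound on $x_j$, with slack $\sigma_i$. If $\sigma_i\ge\nu_j$, then $\sigma_iz_i\ge2\mu$. Otherwise both barriers satisfy $-\partial_j\Psi\ge1/\sigma_i-1/\nu_j$ and $\theta_j\le1/\sigma_i+1/\nu_j$. Hence
$$s_j/\mu\ge-\partial_j\Psi-\beta\theta_j\ge(1-\beta)/\sigma_i-2/\nu_j,$$
and $\sigma_iz_i\ge(1-\beta)\mu$. Upper bounds are symmetric, so $(x,z(s,\mu),\mu)\in\mathcal W_\Gamma$.

Given a segment, interpolate linearly between the vectors $z(s,\mu)$ at its ends. Each component of $z(s,\mu)$ is convex, so the interpolant is at least $z(s,\mu)$ throughout, and the lower bounds on the products persist. By (4.1), $\sigma^Tz$ is affine along the segment, so the upper bound persists too. □

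Sections 4.2–4.4 treat a single segment of $\mathcal W_\Gamma$ joining $\mu_0$ to $\mu_1<\mu_0$. Throughout, $x(\mu)$ is the trajectory of one fixed barrier $\Psi$.

### 4.2 The slacks at the two ends

Define the *working slacks* $w_1,\dots,w_q$ to be the $r$ slacks $\sigma_i$ if $\Psi=\bar\Psi$, and the $p$ nearer slacks $m_j$ if $\Psi=\tilde\Psi$. In both cases
$$\Psi=\sum_{i=1}^q(\omega_iw_i-\ln w_i),\qquad0\le\omega^Tw\le p,\tag{4.2}$$
where $\omega=0$ for $\bar\Psi$, and $\omega$ has components $1/\nu_j$ for $\tilde\Psi$.

The next lemma says that, on average, a working slack either ends near its initial value or shrinks at least roughly in proportion to $\mu$. It is a summed form of the polarization principle of [2].

**Lemma 4.2** *Let $l_i:=\ln\big(w_i(x(\mu_0))/w_i(x(\mu_1))\big)$. Then*
$$p+\sum_{i=1}^q\min\{l_i,\,T-l_i\}\le20\,r\ln\Gamma .$$

**Proof:** Let $(x,z,\mu)$ and $(\hat x,\hat z,\hat\mu)$ lie in $\mathcal W_\Gamma$, with $\hat\mu\le\mu$. By (4.1), $\hat\sigma^Tz\le2\Gamma r\mu$, and so $\sum_i\hat\sigma_i/\sigma_i\le2\Gamma^2r$. Concavity of the logarithm gives
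$$\sum_i\big(\ln(\hat\sigma_i/\sigma_i)\big)^+\le r\ln(1+2\Gamma^2)\le3r\ln\Gamma.\tag{4.3}$$

Mark the ends of the given segment by superscripts $0$ and $1$. Put
$$\pi_i^0:=\frac{\sigma_i^0z_i^0}{\mu_0},\qquad\pi_i^1:=\frac{\sigma_i^1z_i^1}{\mu_1},\qquad\hat l_i:=\ln\frac{\sigma_i^0}{\sigma_i^1},\qquad\lambda_i:=\max\Big\{\frac{\sigma_i^1}{\sigma_i^0},\frac{z_i^1}{z_i^0}\Big\}.$$
If $\lambda_i\le1$, consider the point of the segment that gives weight $\lambda_i$ to the end $0$. There $\mu\ge\lambda_i\mu_0$ and $\sigma_iz_i\le4\lambda_i^2\pi_i^0\mu_0$. Since $\sigma_iz_i\ge\mu/\Gamma$, we get $1/\lambda_i\le4\Gamma\pi_i^0$. This also holds if $\lambda_i>1$, because $\Gamma\pi_i^0\ge1$.

Now $z_i^0/z_i^1=(\pi_i^0/\pi_i^1)\exp(T-\hat l_i)$. Whichever ratio defines $\lambda_i$, we therefore have
$$\min\{\hat l_i,\,T-\hat l_i\}\le\ln\big(4\Gamma(\pi_i^0+\pi_i^1)\big).$$
The right sides are positive, and their sum is at most $r\ln(8\Gamma^2)\le4r\ln\Gamma$. Let $\Lambda:=\{0\}\cup[T,\infty)$. Using (4.3) for the indices with $\hat l_i<0$, we find
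$$\sum_i\operatorname{dist}(\hat l_i,\Lambda)\le7r\ln\Gamma .$$

By Lemma 4.1, inequality (4.3) applies in both directions between each end of the segment and the point of the trajectory with the same $\mu$. These four applications yield
$$\sum_{i=1}^r\operatorname{dist}\Big(\ln\frac{\sigma_i(x(\mu_0))}{\sigma_i(x(\mu_1))},\,\Lambda\Big)\le19\,r\ln\Gamma .$$

For a two-sided variable, $m_j$ is the product of its two slacks divided by a number in $[\nu_j,2\nu_j]$. Its logarithmic ratio is thus within $\ln2$ of the sum of theirs. Since $\Lambda$ is closed under addition, for either barrier
$$\sum_i\operatorname{dist}(l_i,\Lambda)\le19\,r\ln\Gamma+p\ln2 .$$
Finally, $\min\{l,T-l\}\le\operatorname{dist}(l,\Lambda)$ for every $l$, and $(1+\ln2)p\le r\ln\Gamma$. □

### 4.3 Differential equations for the trajectory

Let $\tau:=\ln\mu$, and let primes denote derivatives in $\tau$ along the trajectory. Unless limits are shown, integrals are over $[\ln\mu_1,\ln\mu_0]$.

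The optimality conditions make $x(\mu)$ a semialgebraic function of $\mu$. We can therefore cut the interval into finitely many pieces, on each of which every working slack is the slack of one fixed bound. On a piece, $w$ agrees with an affine function of $x$, with linear part $L$ say, and the trajectory is smooth by the implicit function theorem. For $\bar\Psi$, one piece suffices.

On each piece, let $\Pi$ be the orthogonal projection onto $\{W^{-1}Ld:Ad=0\}$, and put
$$R:=I-2\Pi,\qquad\delta_i:=w_i'/w_i,\qquad\Delta:=\operatorname{diag}(\delta).$$
The matrix $R$ is symmetric and orthogonal. For the logarithmic barrier, the flow of $\Pi$ is studied by Zhao [12]. The next lemma shows that the linear term in (4.2) does not change the equations for $R$ and $\delta$.

**Lemma 4.3** *On each piece,*
$$\|\delta\|^2=e^T\delta-(\omega^Tw)',\qquad R'=\Delta-R\Delta R,\qquad\delta'=R(\delta-\delta^2).$$

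**Proof:** Let $a:=e-W\omega$. Optimality says that $\exp(-\tau)c^Td=a^TW^{-1}Ld$ whenever $Ad=0$. Differentiation gives $\exp(-\tau)c^Td=\delta^TW^{-1}Ld$. Thus $\Pi\delta=\Pi a$. Since $\delta=W^{-1}Lx'$ lies in the range of $\Pi$, we have $\delta=\Pi a$. Then $\|\delta\|^2=a^T\delta$, which is the first identity.

A basis $Z=W^{-1}Z_0$ for the range of $\Pi$, with $Z_0$ constant, satisfies $Z'=-\Delta Z$. Differentiating $\Pi=Z(Z^TZ)^{-1}Z^T$ gives
$$\Pi'=-(I-\Pi)\Delta\Pi-\Pi\Delta(I-\Pi),$$
which is the second identity. Lastly, $a'=\Delta(a-e)$, so
$$\delta'=\Pi'a+\Pi a'=-(I-\Pi)\delta^2-\Pi(\delta-\delta^2).$$
Adding $(I-\Pi)\delta=0$ gives the third identity. □

We say that an index *switches* when its bound changes between two pieces. Its variable is then at the midpoint of its interval, and the corresponding row of $L$ changes sign. Since $x'$ is continuous, at such a time
$$\delta\ \text{ becomes }\ D\delta,\qquad R\ \text{ becomes }\ DRD,\tag{4.4}$$
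where $D$ is diagonal, with entries $-1$ at the switching indices and $1$ elsewhere.

Let $N:=\{i:l_i>T/2\}$, let $e_N$ be its indicator vector, and define the *deviation*
$$v:=\delta-e_N .$$
It vanishes identically when the slacks in $N$ are proportional to $\mu$ and the others are constant. By Lemma 4.3,
$$\|v\|^2=\sum_{i\notin N}\delta_i+\sum_{i\in N}(1-\delta_i)-(\omega^Tw)' .$$
The right side is the derivative of a continuous function. Integrating it and applying (4.2) and Lemma 4.2, we obtain
$$E:=\int\|v\|^2\,d\tau\le p+\sum_i\min\{l_i,\,T-l_i\}\le20\,r\ln\Gamma.\tag{4.5}$$

### 4.4 The total deviation

The number of segments is governed by the integral of $\|v\|$, as the following result shows. Its proof is in the Appendix.

**Proposition 4.1** *If $\tau_a<\tau_b$ and $\int_{\tau_a}^{\tau_b}\|v\|\,d\tau\le\beta/10$, then the chord joining the triples $(x(\mu),s(\mu),\mu)$ at $\tau_a$ and $\tau_b$ lies in $\mathcal N_\beta(\Psi)$.*

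Inequality (4.5) alone would allow a small deviation to persist for a very long time. The next result excludes this.

**Proposition 4.2** *For an absolute constant $C_1$,*
$$\int\|v\|\,d\tau\le\min\big\{\sqrt{ET},\ C_1(E+q)\big\}.$$

**Proof:** The first bound is the Cauchy–Schwarz inequality. For the second, let
$$J:=I-2\operatorname{diag}(e_N),\qquad\kappa:=\|J-RJR\|_F=\|RJ-JR\|_F .$$
Thus $\kappa$ measures the coupling between $N$ and its complement. Substituting $\Delta=(I-J)/2+V$ in Lemma 4.3 gives
$$v'=R(Jv-v^2),\qquad R'=-\tfrac12(J-RJR)+V-RVR,\qquad\|R'\|_F\le\tfrac12\kappa+2\|v\|.\tag{4.6}$$

*Step 1. The coupling has a bounded square integral.* Since $\kappa^2=2\operatorname{tr}\big(J(J-RJR)\big)$,
$$(\operatorname{tr}JR)'=-\tfrac14\kappa^2+\operatorname{tr}\big(V(J-RJR)\big)\le-\tfrac14\kappa^2+\kappa\|v\|\le-\tfrac18\kappa^2+2\|v\|^2 .$$
By (4.4), $\operatorname{tr}JR$ is continuous across switches, and it lies in $[-q,q]$. Hence $\int\kappa^2\,d\tau\le16(E+q)$. With $\phi:=\kappa+\|v\|$, it follows that
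$$\int\phi^2\,d\tau\le34(E+q).\tag{4.7}$$

*Step 2. Few unit intervals are not quiet.* Starting at $\ln\mu_1$, cut the range of $\tau$ into closed intervals of length one, the last possibly shorter. Let $\epsilon:=\exp(-6)/4$. Call an interval *quiet* if it has a successor of length one and the integral of $\phi^2$ over their union is at most $\epsilon^2$.

By (4.7), at most $2+68(E+q)/\epsilon^2$ intervals are not quiet. By Cauchy–Schwarz, together they contribute $O(E+q)$ to $\int\|v\|\,d\tau$.

*Step 3. On a quiet interval, $\phi\le1/4$.* Suppose that some $i\in N$ switches at a time $\tau_*$ in a quiet interval. Then $w_i(\tau_*)$ is the largest value that $w_i$ can take, so
$$\int_{\tau_*}^{\tau_*+1}v_i\,d\tau=\ln\frac{w_i(\tau_*+1)}{w_i(\tau_*)}-1\le-1 .$$
This contradicts quietness. Any switch in a quiet interval therefore replaces $v$ by $Dv$. By (4.4), both $\phi$ and
$$Q:=v^TRJv$$
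are then continuous, and hence Lipschitz, on each run of consecutive quiet intervals.

By (4.6), almost everywhere $|\kappa'|\le\kappa+4\|v\|$ and $\|v'\|\le\|v\|+\|v\|^2$. Thus $|\phi'|\le(5+\phi)\phi$. On a quiet interval, the integral of $\phi$ and its minimum are both at most $\epsilon$. Gronwall's inequality now gives $\phi\le\exp(6)\epsilon=1/4$ throughout the interval.

*Step 4. Each maximal run of quiet intervals contributes at most one.* From (4.6),
$$Q'=(RJv-Rv^2)^T(RJ+JR)v+v^TR'Jv .$$
The terms satisfy
$$(RJv)^T(RJ+JR)v\ge(2-\kappa)\|v\|^2,\qquad|(Rv^2)^T(RJ+JR)v|\le2\|v\|^3,$$
$$|v^TR'Jv|\le(\tfrac12\kappa+2\|v\|)\|v\|^2 .$$
On the run we therefore have $Q'\ge(2-4\phi)\|v\|^2\ge\|v\|^2$, while $|Q|\le\|v\|^2\le1/16$. For any $\zeta>0$,
$$\int_{\rm run}\frac{\|v\|^2}{\sqrt{\|v\|^2+\zeta}}\,d\tau\le\int_{\rm run}\frac{Q'}{\sqrt{|Q|+\zeta}}\,d\tau\le\int_{-1/16}^{1/16}\frac{d\xi}{\sqrt{|\xi|}}=1 .$$
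Letting $\zeta\downarrow0$ proves the claim.

Each maximal run is followed by an interval that is not quiet. So there are $O(E+q)$ runs, and the proposition follows. □

**Proof of Theorem 4.1:** The ranges of $\mu$ on the $k$ segments cover $[\mu_1,\mu_0]$. By shortening or discarding segments, we may suppose that these ranges partition it. Let their logarithmic lengths be $T_1,T_2,\dots$, with sum $T$.

By (4.5) and Proposition 4.2, the integral of $\|v\|$ over the $i$th range is
$$O\big(\min\{\sqrt{rT_i\ln\Gamma},\ r\ln\Gamma\}\big).$$
By Proposition 4.1, that range can be traversed by a number of chords that exceeds $10/\beta$ times this integral by at most one. Chords from adjacent ranges meet on the trajectory. Summing, and using $\sum_i\sqrt{T_i}\le\sqrt{kT}$, completes the proof. □

### 4.5 The standard case

Suppose that all $n$ variables have bounds $[0,\infty)$. For a strictly feasible primal-dual pair, put $\mu:=x^Ts/n$. The usual wide neighborhood is defined by $x_js_j\ge(1-\vartheta)\mu$ for all $j$, and the narrow neighborhood by $\|Xs/\mu-e\|\le\beta$.

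**Corollary 4.1** *Fix $\beta,\vartheta\in(0,1)$. If a polygonal curve with $k$ segments in the wide neighborhood reduces $\mu$ from $\mu_0$ to $\mu_1>0$, then so does a curve with $O(kn)$ segments in the narrow neighborhood. For $\vartheta\ge35/36$, the factor $n$ cannot be replaced by $o(n)$.*

**Proof:** By (4.1), $x^Ts/n$ is affine along every feasible segment. The given curve therefore lies in $\mathcal W_\Gamma$ with $\Gamma=\max\{6,1/(1-\vartheta)\}$. For the same reason, $\mu=x^Ts/n$ along the chords supplied by Theorem 4.1. This proves the first statement.

For the second, take the problem of Section 3.2 with $\Psi_1=\tilde\Psi$ and $T=p$. Write it in standard form, with its $r$ slacks as variables. By Theorem 3.1(i) and Lemma 4.1, one segment of $\mathcal W_6$ joins $6\mu_0$ to $\mu_1/6$. On it, every product $\sigma_iz_i$ is at least $1/36$ of the average product, and that average passes through all of $[\mu_1,\mu_0]$.

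On the other hand, a point of the narrow neighborhood is $\beta$-close to the trajectory of $\bar\Psi$. To see this, take $s=\sum_iz_i\nabla\sigma_i$ and apply Cauchy–Schwarz to the two slacks of each two-sided variable. Theorem 3.1(ii) then requires $\Omega(p)=\Omega(r)$ segments. □

## 5 Concluding Remarks

### 5.1 Metrics and Trajectories

The analysis in [6] shows that the barrier metric controls the length of a safe step. The examples here show that it does not determine how many long steps are needed. The two metrics agree within a factor $\sqrt2$ everywhere, but the small differences between the gradients, summed over many variables, move the trajectory past many corners. Inequality (4.5) limits this effect: its right side is $O(p)$ for each segment used with the other barrier.

### 5.2 Open Questions

Theorem 2.1 determines the largest ratio of the two segment counts, and that ratio is attained when the smaller count is one. We have not shown that the dependence on $k$ in Theorem 4.1 is optimal when $k$ is large.

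Our chords are defined by points of the exact trajectory, so Theorem 4.1 is not an algorithm. For the logarithmic barrier, Dadush et al. [4] relate the iteration count of a trust-region method to the least number of segments in the narrow neighborhood. It would be useful to have a comparable method for $\tilde\Psi$.

## A Appendix

**Proof of Proposition 4.1:** Let $\epsilon_i:=\int_{\tau_a}^{\tau_b}|v_i|\,d\tau$. By Minkowski's inequality,
$$\Big(\sum_i\epsilon_i^2\Big)^{1/2}\le\beta/10 .$$
The linear conditions and strict bounds in the definition of $\mathcal N_\beta(\Psi)$ hold along the chord. It remains to estimate, at a point $(x,s,\mu)$ of the chord, the quantities
$$\varrho_j:=|s_j/\mu+\partial_j\Psi(x)|/\theta_j$$
for the bounded variables.

Let $\hat w_i$ and $\hat z_i$ interpolate linearly along the chord the end values of $w_i$ and $\mu/w_i$, respectively. We claim that
$$\exp(-\epsilon_i)\le\hat w_i\hat z_i/\mu\le\exp(\epsilon_i).\tag{A.1}$$
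If $i\notin N$, the end values of $w_i$ differ by a factor of at most $\exp(\epsilon_i)$. The number $\hat w_i$ lies between them, and $\hat z_i/\mu$ lies between their reciprocals. If $i\in N$, the end values of $\mu/w_i$ differ by at most that factor. Now $\hat z_i$ lies between them, and $\hat w_i/\mu$ lies between their reciprocals. This proves (A.1).

*Case 1. $\Psi=\bar\Psi$.* Here $\hat w_i$ is the actual slack at $x$, and
$$s_j/\mu+\partial_j\Psi=\sum_i\pm\frac{\hat w_i\hat z_i/\mu-1}{\hat w_i},$$
the sum being over the finite bounds of $x_j$. By Cauchy–Schwarz and (A.1), $\varrho_j^2\le\sum_i(2\epsilon_i)^2$, with the same range of summation.

*Case 2. $\Psi=\tilde\Psi$, and one bound of $x_j$ is a nearest bound at both ends.* Let $w_i$ be the working slack of $x_j$. Again $\hat w_i$ is its actual value at $x$. The terms in $\omega_i$ cancel, and
$$\varrho_j=|\hat w_i\hat z_i/\mu-1|\le2\epsilon_i .$$

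*Case 3. $\Psi=\tilde\Psi$, and the end values of $x_j$ lie strictly on opposite sides of the midpoint.* The quantity $\varrho_j$ is unchanged by an affine change of this variable. So we may take its interval to be $[0,2]$, with $x_j<1$ at $\tau_a$ and $x_j=2-m>1$ at $\tau_b$. The trajectory has $w_i=1$ at an intermediate time, and $\delta_i\ge-|v_i|$. Hence $m\ge\exp(-\epsilon_i)$.

At $\tau_a$, the pair $(x_j,\,s_j+\mu)$ equals $(\hat w_i,\hat z_i)$. At $\tau_b$, it is obtained from $(\hat w_i,\hat z_i)$ by multiplying the two entries by
$$\frac{2-m}m\in[1,\exp(2\epsilon_i)]\qquad\text{and}\qquad2m-1\in[1-2\epsilon_i,1].$$
By (A.1) and $\epsilon_i\le1/10$, everywhere on the chord
$$1-3\epsilon_i\le x_j(s_j+\mu)/\mu\le\exp(3\epsilon_i)\le1+4\epsilon_i.\tag{A.2}$$

Next, $x_j(1-\partial_j\Psi)$ equals $1$ when $x_j\le1$. When $x_j=2-\xi$ with $m\le\xi\le1$, it equals $1-2(1-\xi)^2/\xi$. In both situations it lies in $[1-\epsilon_i,1]$. Subtracting it from the middle expression in (A.2) gives
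$$x_j\,|s_j/\mu+\partial_j\Psi|\le5\epsilon_i .$$
Since $1/\theta_j\le x_j$, we conclude that $\varrho_j\le5\epsilon_i$.

In all cases $\sum_j\varrho_j^2\le25\sum_i\epsilon_i^2\le\beta^2$, so the chord lies in $\mathcal N_\beta(\Psi)$. □
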